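# Sharp Bounds for Attacker-Defender Games across Conflict Technologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Attacker-Defender game of Méder, De Dreu and Gross, the larger investment always wins, and with large, equal endowments Attacker's success rate tends to $1/e$. We determine how far such predictions can move under other monotone rules for deciding the conflict. Call a rule *fair* if it treats both sides alike, and *scale-free* if only the ratio of investments matters. With divisible investments and an Attacker at most one-third poorer than Defender, Attacker wins with probability between $1/3$ and $1/2$ in every equilibrium of every fair, scale-free rule. For scale-free rules, fair or not, and an Attacker at least as rich as Defender, we find all attainable expected investments and payoffs that leave Defender something. The original game is extreme: no such rule wastes more at a success rate of at most $1/e$. Finally, fair rules waste at most half of total wealth. With equal endowments and a common menu of investments, they leave Defender at least $2/9$ of their endowment. Each of these bounds is attained.

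## 1 Introduction

Greater effort improves the odds in a conflict, but rarely settles it. Contest theory describes the link between efforts and odds by a success function, or *conflict technology* (Hirshleifer, 1989; Skaperdas, 1996). The technology is hard to observe, so it matters which predictions depend on it.

Méder, De Dreu and Gross (2022; henceforth MDG) study an Attacker who tries to seize whatever a Defender has not spent on protection. Their technology is that of an all-pay auction. With large, equal endowments, Attacker's success rate, the share that Defender invests, and the share that Defender keeps all approach $1/e$. MDG offer their $1/e$ rules as a general guide to predatory conflict, and examine whether tie-breaking affects them. We ask what remains when the whole technology is allowed to vary.

Earlier work on such conflicts specifies the technology. Betto and Thomas (2024) solve two-player contests with general spillovers, including one of attack and defense, in which the higher effort always wins. Grossman and Kim (1995) and Chowdhury and Topolyan (2024) solve models of appropriation with production under particular success functions.

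More is known when the prize is fixed. Baik (2004) and Malueg and Yates (2005) analyze pure equilibria under smooth scale-free technologies. Häfner and Nöldeke (2016), whose question is closest to ours, show that any positive payoff shares summing to less than one arise in some asymmetric Tullock contest. In our setting the prize depends on Defender's effort, equilibria may be mixed, and the technology need not be continuous. Our bounds thus cover Tullock contests of every exponent, whose mixed equilibria are intricate even for a fixed prize (Ewerhart, 2015).

Section 2 characterizes the outcomes of scale-free technologies. For fair ones, it turns MDG's success rate of roughly one third into a sharp lower bound of exactly one third, provided Attacker is at most one-third poorer than Defender. Section 3 finds the largest share of wealth that a fair technology can waste under unequal endowments. Section 4 drops scale invariance and covers discrete investments. Section 5 concludes with a question we leave open.

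## 2 Attack and defense under scale-free technologies

We normalize Defender's endowment to $R_D=1$. Attacker chooses $x\in S_A=[0,R_A]$, and Defender simultaneously chooses $y\in S_D=[0,1]$. Attacker wins with probability $p(x,y)$, and payoffs are
$$\pi_A=R_A-x+(1-y)\,p(x,y),\qquad \pi_D=(1-y)\,(1-p(x,y)).$$

A *technology* is a Borel function $p:[0,\infty)^2\to[0,1]$ that is nondecreasing in $x$ and nonincreasing in $y$. It is

- *scale-free* if $p(\lambda x,\lambda y)=p(x,y)$ for all $\lambda>0$;
- *fair* if $p(x,y)+p(y,x)=1$ for all $x,y$.

Tullock contests and the auction have both properties when ties are decided by a coin.

Equilibrium means Nash equilibrium, pure or mixed. We write $\bar x,\bar y$ for expected investments, $\Pi_A,\Pi_D$ for expected payoffs, and $P(W)$ for the probability that Attacker wins. *Waste* is $\bar x+\bar y$. All proofs are in the Appendix.

Divisible investments correspond to MDG's limit of large endowments. In that limit, Attacker's distribution function is $e^{-1}/(1-x)$ and Defender's density is $1/(1-y)$, both on $[0,1-1/e]$. This is an equilibrium of the auction under any tie-breaking rule, with
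$$\bar x=1-2/e,\qquad \bar y=\Pi_D=P(W)=1/e.$$

### 2.1 Equilibrium

For $0<\delta<1$, define
$$\kappa(\delta)=\frac{1-\delta+\delta\ln\delta}{\delta-1-\ln\delta}.$$

**Theorem 1.** Let $R_A\ge1$, $0<\delta<1$ and $\bar x,\bar y\ge0$. Some scale-free technology has an equilibrium with expected investments $\bar x,\bar y$ and $\Pi_D=\delta$ if and only if
$$\bar x+\bar y\le1-\delta\qquad\text{and}\qquad \frac{\delta\,\bar y}{1-\bar y}\ \le\ \bar x\ \le\ \kappa(\delta)\,\bar y .$$
In every such equilibrium, $P(W)=1-\delta-\bar x$. The condition $\bar x\le\kappa(\delta)\bar y$ remains necessary when $R_A<1$.

**Corollary 1.1.** Let the technology be scale-free and $R_A\ge1$. Every equilibrium with $0<\Pi_D<1$ satisfies
$$1-P(W)\le\frac{1-\Pi_D}{\ln(1/\Pi_D)}.$$
Every equilibrium with $P(W)\le1/e$ has $\Pi_D\ge1/e$ and waste at most $1-1/e$.

**Corollary 1.2.** For every scale-free technology and every $R_A$, every equilibrium satisfies
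$$\bar x\le\max_{\theta>0}\left(\frac{1-e^{-\theta}}{\theta}-e^{-\theta}\right)\approx0.2984.$$
For $R_A\ge1$, some scale-free technology attains this bound.

**Theorem 2.** Let $R_A\ge2/3$. In every equilibrium of every fair, scale-free technology,
$$\frac13\le P(W)\le\frac12 .$$
Each value in this interval occurs in an equilibrium of some such technology.

### 2.2 Interpretation

Theorem 1 separates two roles that $1/e$ plays in MDG. Resources are lost only through investment, so the formula for $P(W)$ can be written as
$$P(W)=\bar y+(\Pi_A-R_A).$$
Whenever Attacker just breaks even, the success rate therefore equals the share that Defender invests. This coincidence holds for every scale-free technology.

Defender's payoff of $1/e$, in contrast, is a worst case. Since $\kappa(1/e)=e-2$, the auction lies at the corner of the attainable set where both linear constraints bind. By Corollary 1.1, a scale-free technology can hurt Defender more only by letting Attacker win more often.

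Theorem 2 limits how far a fair, scale-free rule can suppress predation. The success rate can fall from $36.8\%$ to $33.3\%$, and no further. The minimum is reached by the serial contest of Alcalde and Dahm (2007), in which the lower investor's chance of winning is half the ratio of the lower to the higher investment.

| Technology | $\bar x$ | $\bar y$ | $\Pi_D$ | $P(W)$ |
|---|---|---|---|---|
| Serial contest | $2/9$ | $1/3$ | $4/9$ | $1/3$ |
| Auction (MDG) | $1-2/e$ | $1/e$ | $1/e$ | $1/e$ |
| Coin toss | $0$ | $0$ | $1/2$ | $1/2$ |

## 3 Unequal endowments

In the limit of MDG's game, waste equals $\min(R_A,1-1/e)$. As a share of total wealth, it peaks at $(e-1)/(2e-1)\approx38.7\%$ and vanishes as Attacker becomes poor. We now maximize this share over endowments and fair technologies.

### 3.1 Equilibrium

**Theorem 3.** For every $R_A>0$, every equilibrium of every fair technology satisfies
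$$\frac{\bar x+\bar y}{R_A+R_D}\le\frac12 .$$
For each $R_A\le\sqrt5-2$, equality holds in a pure equilibrium of some fair, scale-free technology.

### 3.2 Interpretation

In the auction, Defender is safe after slightly outspending Attacker's entire budget. Under the technology in Theorem 3, which depends on $R_A$, outspending a poor Attacker buys safety only slowly. Defender then spends $(1-R_A)/2$, however small the threat. Fairness and scale invariance alone thus give no assurance that impoverishing Attacker, for instance by sanctions, makes conflict cheap.

## 4 Discrete investments and general fair technologies

MDG emphasize that resources come in indivisible units. We now let $R_A=R_D=1$ and $S_A=S_D=S$, where the *menu* $S\subseteq[0,1]$ is any closed set containing $0$. MDG's strategy sets correspond to $S=\{0,1/R,\dots,1\}$. The technology need not be scale-free.

### 4.1 Equilibrium

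**Theorem 4.** With equal endowments and a common menu, every equilibrium of every fair technology satisfies
$$\Pi_D\ge\frac29,\qquad \bar x+\bar y\le\frac79,\qquad P(W)\le\frac23 .$$
All three bounds are attained in one equilibrium of the auction with $S=\{0,\frac13,\frac23,1\}$ and ties decided by a coin.

### 4.2 Interpretation

The worst case over all menus and fair technologies is thus MDG's own game, with three units of endowment and tie-breaking probability $1/2$. Its success rate of $2/3$ also shows that the upper bound in Theorem 2 needs divisible investments.

Fairness cannot be relaxed, even in Defender's favor. Take $S=\{0,1-\varepsilon\}$ and the auction in which Defender wins ties. Let Attacker invest with probability $1-\varepsilon$, and Defender with probability $\varepsilon$. Both of Attacker's actions yield $1$, and both of Defender's yield $\varepsilon$. This is an equilibrium with $\Pi_D=\varepsilon$ and $P(W)=(1-\varepsilon)^2$.

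## 5 Conclusion and implications

The Attacker-Defender model makes precise predictions even when little is known about how conflicts are decided. With equal, divisible endowments, fairness and scale invariance confine Attacker's success rate to $[1/3,1/2]$. Scale invariance alone yields the conditions of Theorem 1. These involve only average investments, earnings and success rates, so they can be tested without estimating the technology.

We have not determined the largest waste under equal, divisible endowments for technologies that are both fair and scale-free. The auction wastes $31.6\%$ of total wealth, and Remark 1 in the Appendix gives an upper bound of $35.05\%$. By Corollary 1.1, any equilibrium more wasteful than the auction's must have $P(W)>1/e$.

## Appendix: Proofs

Fix an equilibrium, with independent investments $X,Y$. Put $\delta=\Pi_D$, $g=\Pi_A-R_A$ and $P=P(W)$. Let $\nu$ be the law of $Y$ weighted by $1-y$, and let $\mu=1-\bar y$ be its total mass. Define
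$$r(x)=\int p(x,y)\,\nu(dy),\qquad q(y)=1-E\,p(X,y).$$
The equilibrium conditions are
$$r(x)\le x+g\ \text{ on }S_A,\qquad r(X)=X+g\ \text{ a.s.},\tag{1}$$
$$(1-y)q(y)\le\delta\ \text{ on }S_D,\qquad (1-Y)q(Y)=\delta\ \text{ a.s.}\tag{2}$$
In particular, $g\ge r(0)\ge0$ and $X\le\mu-g\le1$. Adding the payoffs gives $\bar x+\bar y+g+\delta=1$. If $\delta>0$, then
$$Y\le1-\delta\qquad\text{and}\qquad 1-P=\delta\,E\frac1{1-Y}.\tag{3}$$
Call Attacker *unconstrained* if $r(x)\le x+g$ for all $x\ge0$. Since $r\le\mu$, this holds whenever $S_A=[0,R_A]$ and $R_A\ge\mu-g$, and in particular when $R_A\ge1$.

For $0<\delta<1$, set
$$l=1-\delta,\qquad\theta=\ln\frac1\delta,\qquad f(y)=1-\frac\delta{1-y}\quad(y<1).$$
Let $f_+$ equal $f$ on $[0,l]$ and $0$ on $(l,\infty)$. Direct integration gives
$$I_1:=\int_0^lf=l-\delta\theta,\qquad I_2:=\int_0^lf^2=I_1-\delta(\theta-l),\qquad\kappa(\delta)=\frac{I_1}{\theta-l}.$$
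For $0\le y\le l$, the function $t\mapsto(1-y)f(y/t)$ is concave on $t>y$. Its tangent at $t=1$ gives
$$(1-y)f(y/t)\le1-y-\delta+(t-1)\frac{\delta y}{1-y}\qquad(t>y).\tag{4}$$

The first lemma is a mixed-strategy counterpart of the use of Euler's identity in homogeneous contests (Baik, 2004; Malueg and Yates, 2005).

**Lemma 1.** Let investments be divisible, $p$ scale-free, and $0<\delta<1$. Then
$$\int f_+(\lambda y)\,\nu(dy)\le\frac{\bar x}\lambda+g\tag{5}$$
for all $\lambda\ge1$, with equality at $\lambda=1$. Moreover, $P\le1-\delta-\bar x=g+\bar y$, with equality if Attacker is unconstrained.

*Proof.* By (2), $1-q\ge f_+$ on $[0,\infty)$, with equality $\nu$-almost everywhere. For $\lambda\ge1$, Attacker can play $X/\lambda$. By (1) and scale invariance,
$$\frac{\bar x}\lambda+g\ge E\,r(X/\lambda)=\int(1-q(\lambda y))\,\nu(dy).$$
This gives (5), with equality at $\lambda=1$. If Attacker is unconstrained, it gives (5) for all $\lambda>0$.

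Since $Y\le l<1$, the function $H(\lambda)=\bar x/\lambda+g-\int f(\lambda y)\,\nu(dy)$ is smooth near $1$. It vanishes at $1$ and is nonnegative just to the right, so $H'(1)\ge0$. If Attacker is unconstrained, it is nonnegative on both sides, so $H'(1)=0$. Finally, by (3),
$$H'(1)=-\bar x+\delta E\frac Y{1-Y}=1-P-\delta-\bar x.\qquad\square$$

The next lemma supplies weights for combining the deviations in (5). It uses the classical positivity argument for Volterra equations with log-convex kernels (cf. Friedman, 1963).

**Lemma 2.** For $0<\delta<1$, there is a continuous $k\ge0$ on $[0,\infty)$ such that
$$f_+(y)^2=\int_0^\infty f_+(e^vy)\,k(v)\,dv\qquad\text{for all }y\ge0.$$
It satisfies $\int_0^\infty k(v)\,dv=l$ and $\int_0^\infty e^{-v}k(v)\,dv=I_2/I_1$.

*Proof.* For $s\ge0$, let $C(s)=f(le^{-s})$, so that $C(0)=0$. Put
$$c(s)=C'(s)=\frac{\delta le^{-s}}{(1-le^{-s})^2}>0,\qquad \gamma(s)=\frac{c'(s)}{c(s)}=-\frac{1+le^{-s}}{1-le^{-s}}.$$
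The function $\gamma$ is increasing. Hence the Volterra equation
$$c(0)k(s)=2c(s)^2+\int_0^s[\gamma(s)-\gamma(s-v)]\,c(s-v)\,k(v)\,dv$$
has a continuous, nonnegative kernel. Its Neumann series converges locally uniformly to a continuous solution $k\ge0$.

Let $h(s)=\int_0^sc(s-v)k(v)\,dv$. Then
$$h'(s)=c(0)k(s)+\int_0^s\gamma(s-v)c(s-v)k(v)\,dv=2c(s)^2+\gamma(s)h(s).$$
Thus $(h/c)'=2c$ and $h(0)=0$, so $h=2Cc$. Integrating yields
$$\int_0^sC(s-v)k(v)\,dv=C(s)^2 .$$
This is the claimed identity at $y=le^{-s}$. For $y>l$, both sides vanish. Letting $y\downarrow0$, monotone convergence gives the identity at $0$, which reads $\int k=l$. Integrating the identity over $y\geq 0$ gives $I_2=I_1\int e^{-v}k(v)\,dv$. $\square$

The third lemma applies the standard device of imitating the opponent. Attacker imitates Defender's strategy weighted by the spoils.

**Lemma 3.** Let $p$ be fair, with divisible investments or a common menu.

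(a) $E\,q(X)=1/2$, $\ \delta\ge E[(1-X)q(X)]$, and $0<\delta<1$.

(b) If $B\subseteq S_A$ is Borel and $\beta=\Pr(Y\in B)$, then $\nu(B)\le(1+g)\dfrac{2\beta}{2+\beta}$.

*Proof.* (a) For an independent copy $X'$ of $X$, fairness gives $E\,q(X)=E\,p(X,X')=1/2$. Since $X\le1$, Defender can play $X$, so (2) gives the inequality.

If $\delta=0$, then $q(X)=0$ whenever $X<1$, so $\Pr(X=1)>0$. As $X\le\mu-g$, this forces $Y=0$ and $g=0$, contradicting $g\ge r(0)=1/2$. If $\delta=1$, then $X=Y=0$, which gives $\delta=1/2$, again a contradiction.

(b) Assume $\nu(B)>0$. By fairness, (1), and the Cauchy–Schwarz inequality,
$$\frac{\nu(B)^2}2\le\int_Br\,d\nu\le(1+g)\nu(B)-E[(1-Y)^2\mathbf 1_{Y\in B}]\le(1+g)\nu(B)-\frac{\nu(B)^2}\beta.$$
Rearranging gives the claim. $\square$

**Theorem 1** (attainable outcomes).

*Proof. Necessity.* The bound $\bar x+\bar y\le l$ says that $g\ge0$. For $R_A\ge1$, Lemma 1 gives $P=1-\delta-\bar x$. By (3) and Jensen's inequality,
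$$\bar x=\delta E\frac Y{1-Y}\ge\frac{\delta\bar y}{1-\bar y}.$$

Now let $R_A$ be arbitrary. Put $\lambda=e^v$ in (5) and integrate against $k$. Lemma 2 gives
$$\int f^2\,d\nu\le\bar x\,\frac{I_2}{I_1}+gl.$$
We have $(1-y)(1-f(y))=\delta$ and $Ef(Y)=P$. Therefore
$$\int f^2\,d\nu=\int f\,d\nu-\int f(1-f)\,d\nu=\bar x+g-\delta P.$$
Combine the last two displays and divide by $\delta$. With Lemma 1, this yields
$$\frac{\bar x}{\kappa(\delta)}=\bar x\,\frac{\theta-l}{I_1}\le P-g\le\bar y .$$

*Sufficiency.* Fix $\delta$. Given any law of $Y$ on $[0,l]$, define $\nu$ as before, and set
$$\bar y=EY,\qquad\bar x=\delta E\frac Y{1-Y},\qquad g=l-\bar x-\bar y.$$
Call the law *admissible* if $g\ge0$ and (5) holds for all $\lambda>0$. All these quantities are affine in the law, so mixtures of admissible laws are admissible. There are two basic examples.

- A point mass at $y$ with $g\ge0$ is admissible. Indeed, the right side of (4) equals $\bar xt+g\ge0$, and we may take $t=1/\lambda$.
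- The density $1/(\theta(1-y))$ on $[0,l]$ has $\bar x=I_1/\theta$, $\bar y=(\theta-l)/\theta$ and $g=0$. It is admissible because $\nu$ has density $1/\theta$, so the left side of (5) is at most $I_1/(\theta\lambda)$.

The pairs $(\bar x,\bar y)$ satisfying the conditions of the theorem form a compact convex set. Each extreme point either lies on the curve $\bar x=\delta\bar y/(1-\bar y)$, or satisfies both $\bar x+\bar y=l$ and $\bar x=\kappa(\delta)\bar y$. The two examples realize these points. Hence every pair in the set comes from an admissible law.

Take such a law. If $\bar x=0$, then $\bar y=0$, and the constant technology $p=l$ works. Otherwise, define
$$p(x,y)=f_+(\bar xy/x)\quad(x>0),\qquad p(0,y)=0 .$$
This is a scale-free technology. Let Attacker play the pure action $\bar x$, and let Defender play $Y$.

Defender's payoff from $y$ is $\min(\delta,1-y)$, so every $y\in[0,l]$ is optimal and yields $\delta$. For Attacker, (5) with $\lambda=\bar x/x$ gives $r(x)\le x+g$ for $x>0$. Also $r(0)=0\le g$ and $r(\bar x)=1-\bar y-\delta=\bar x+g$. This is the required equilibrium. $\square$

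**Corollaries 1.1 and 1.2.**

*Proof.* Let $0<\delta<1$. For any $R_A$, the inequalities $\bar x\le\kappa(\delta)\bar y$ and $\bar x+\bar y\le l$ give
$$\bar x\le I_1/\theta=l/\theta-\delta.$$
For $R_A\ge1$, Theorem 1 shows that equality is attainable at every $\delta=e^{-\theta}$. This gives Corollary 1.2. The maximum occurs at the positive root of $e^\theta=1+\theta+\theta^2$.

For $R_A\ge1$, we also get
$$1-P=\delta+\bar x\le l/\theta=\int_0^1\delta^u\,du.$$
The right side is strictly increasing in $\delta$ and equals $1-1/e$ at $\delta=1/e$. Since waste is at most $1-\delta$, Corollary 1.1 follows.

It remains to check the boundary values. If $\delta=1$, nothing is invested. If $\delta=0$, then $q=0$ on $[0,1)$ and $\mu=\bar x+g$. For $\lambda>1$, the deviation $X/\lambda$ gives
$$\bar x/\lambda+g\ge\nu([0,1/\lambda))\ge\mu-(1-1/\lambda)\Pr(1/\lambda\le Y<1).$$
So $\bar x\le\Pr(1/\lambda\le Y<1)$, which tends to $0$ as $\lambda\downarrow1$. Thus $X=0$. Scale invariance then gives $q(1)=q(1/2)=0$, so $P=1$. Both corollaries hold in these cases. $\square$

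**Theorem 2** (success rates).

*Proof. Upper bound.* Lemma 3(a) gives $0<\delta<1$ and $\delta\ge1/2-\bar x$. By Lemma 1, $P\le1/2$.

*Lower bound.* Apply Lemma 3(b) with $B=[0,2/3]$. Outside $B$, the weight $1-y$ is below $1/3$. Hence
$$\mu-g\le\frac{2\beta}{2+\beta}+\frac{1-\beta}3=\frac23-\frac{(1-\beta)(2-\beta)}{3(2+\beta)}\le\frac23\le R_A .$$
Attacker is therefore unconstrained, and Lemma 1 gives $P=g+\bar y=1-(\mu-g)\ge1/3$.

*Attainment.* The technology $p=1/2$ gives $P=1/2$. For the other values, let $p_s$ be the serial contest: $p_s(x,y)=x/(2y)$ for $x\le y$ and $y>0$, extended by fairness. Note that $p_s(x,y)\le x/(2y)$ for all $x$ when $y>0$. For $\tau\in(0,1]$, put
$$b=\frac{1-\tau}2,\qquad p=b+\tau p_s,\qquad y^*=\frac\tau{2+\tau},\qquad x^*=\frac{\tau(1+\tau)}{(2+\tau)^2}<y^*.$$
This technology is fair and scale-free.

Since $\tau(1-y^*)=2y^*$, Attacker's net gain against $y^*$ is at most $b(1-y^*)$, with equality on $[0,y^*]$. So $x^*$ is a best response.

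Against $x^*$, Defender's payoff on $[0,x^*]$ is $(1-y)(b+\tau y/(2x^*))$. Its derivative is at least $\tau/(2x^*)-\tau-b$, which is positive because $\tau/(2x^*)\ge2$. On $[x^*,1]$, the payoff is $(1-y)(1-b-\tau x^*/(2y))$. This is concave, and stationary where $y^2=\tau x^*/(1+\tau)$, that is, at $y^*$.

Thus $(x^*,y^*)$ is an equilibrium. It has $P=b+\tau x^*/(2y^*)=1/(2+\tau)$, which covers $[1/3,1/2)$. $\square$

**Theorem 3** (unequal endowments).

*Proof.* Waste is at most $1$, so we may assume $R_A<1$. Lemma 3(a) gives $\delta\ge(1-R_A)/2$. Hence waste is at most $1-\delta\le(1+R_A)/2$.

For attainment, write $\rho=R_A\le\sqrt5-2$ and set $\delta=(1-\rho)/2$. Then $\rho<\delta<l$ and $f(\rho)=1/2$. Define
$$p(x,y)=f_+(\rho y/x)\quad(0<x\le y),\qquad p(0,y)=0\quad(y>0),$$
and extend by fairness. This is a scale-free technology. We show that $(x,y)=(\rho,\delta)$ is an equilibrium.

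Against $\rho$, Defender earns $\min(\delta,1-y)$ from $y\ge\rho$, and $0$ from $y=0$. From $0<y<\rho$, Defender earns $(1-y)f_+(y')$, where $y'=\rho^2/y$. This is zero if $y'\ge l$. Otherwise, convexity of $u\mapsto1/(1-e^u)$ on $u<0$ gives
$$\frac\delta{1-y}+\frac\delta{1-y'}\ge\frac{2\delta}{1-\rho}=1,$$
so the payoff is at most $\delta$. Thus $y=\delta$ is optimal.

The assumption $\rho\le\sqrt5-2$ is equivalent to $\delta^2/(1-\delta)\ge1-2\delta=\rho$. For $0<t\le1$, inequality (4) with $y=\delta$ therefore gives
$$r(t\rho)=(1-\delta)f_+(\delta/t)\le\max\Big\{0,\ \rho+(t-1)\frac{\delta^2}{1-\delta}\Big\}\le t\rho ,$$
with equality at $t=1$. Since $r(0)=0$, the action $x=\rho$ is optimal. Waste is $\rho+\delta=(1+\rho)/2$. $\square$

**Theorem 4** (common menus).

*Proof.* By Lemma 3, $\mu\ge\delta>0$ and, taking $B=S$, $g\ge3\mu/2-1$. Define the nonincreasing function
$$v(x)=1-\frac{r(x)}\mu=\frac1\mu\int p(y,x)\,\nu(dy)\in[0,1].$$
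Put $V=v(X)$, $\eta=EV=\delta/\mu$ and $M=\max(\mu,2/3)$.

By (1), $1-X=1+g-\mu(1-V)$. Using $g\ge3\mu/2-1$ when $\mu\ge2/3$, and $g\ge0$ otherwise, we obtain $1-X\ge M(\frac12+V)$. With $\varphi(v)=(\frac12+v)(1-v)$, condition (2) then gives
$$M\,E[\varphi(V)q(X)]\le E[(1-V)(1-X)q(X)]\le\delta(1-\eta).\tag{6}$$

Next, take $x\ge x'$, and write $v=v(x)$, $v'=v(x')\ge v$ and $\sigma=p(x,x')\in[\frac12,1]$. We claim that
$$D:=\sigma\varphi(v)+(1-\sigma)\varphi(v')-\frac{1-vv'}2\ge0 .$$
Expanding,
$$D=\sigma v(\tfrac12-v)+v'\big[\tfrac v2-(1-\sigma)(v'-\tfrac12)\big].$$

*Case 1: $v\le1/2$.* For every $y$,
$$(1-\sigma)\big(p(y,x')-\tfrac12\big)\le\tfrac12p(y,x).$$
Indeed, the left side is nonpositive if $y\le x'$, while $p(y,x)\ge p(x',x)=1-\sigma$ if $y>x'$. Averaging with respect to $\nu/\mu$ shows that the bracket in $D$ is nonnegative. So $D\ge0$.

*Case 2: $v>1/2$.* Now $\Delta=v'-v\in[0,\frac12)$. At $\sigma=1$, we have $D=v(\frac12-v+\frac{v'}2)\ge v(1-v)/2\ge0$. At $\sigma=\frac12$, we have $2D=v(1-v')+\Delta(\frac12-\Delta)\ge0$. Since $D$ is affine in $\sigma$, the claim follows.

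Apply the claim to the larger and the smaller of two independent copies of $X$, and take expectations. This gives $2E[\varphi(V)q(X)]\ge(1-\eta^2)/2$. If $\eta<1$, then (6) yields
$$\delta\ge\frac{M(1+\eta)}4\ge\frac{M+\delta}4,$$
so $\delta\ge M/3$. If $\eta=1$, then $X=0$, and $\delta\ge q(0)=1/2\ge M/3$.

Hence $\delta\ge2/9$, and waste is at most $7/9$. By (3) and Jensen's inequality, $1-P\ge\delta/\mu\ge1/3$.

For attainment, let Defender play $\frac13$. Let Attacker play $0$ with probability $\frac13$, and $\frac23$ otherwise. The actions $0,\frac13,\frac23,1$ give Attacker net gains $0,0,0,-\frac13$, and give Defender payoffs $\frac16,\frac29,\frac29,0$. This is an equilibrium with $\Pi_D=2/9$, waste $7/9$, and $P=2/3$. $\square$

**Remark 1.** Let $p$ be fair and scale-free, with divisible investments and $R_A=1$. By Lemma 1, $X\le\mu-g=1-P$. Lemma 3(a) and (2) give
$$\frac12\le\delta E\frac1{1-X}\le\delta\Big(1+\frac{\bar x}P\Big)=\frac{\delta(1-\delta)}P .$$
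With Corollary 1.1, this implies
$$2\delta(1-\delta)+\frac{1-\delta}{\ln(1/\delta)}\ge1.$$
The left side is increasing on $(0,1/2]$ and is below $1$ at $\delta=0.299$. So $\delta>0.299$, and less than $35.05\%$ of total wealth is wasted.
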